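# Diminishing Returns in Learning: A Finite-Sample Study of Bayesian Learning Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

The learning curve of correctly specified Gaussian process regression is known to decrease. It is often also assumed to be convex, so that each new example is worth less than the previous one. We prove that this holds for every Gaussian or elliptical design, at every sample size, covariance and noise level, and that it can fail for a stationary kernel with uniform inputs. For arbitrary kernels and input distributions, the shape is governed by the signal-to-noise ratio $\rho$. All curves are log-convex if and only if $\rho\le1$, and the largest $\rho$ for which the first $k$ differences always alternate in sign is of order $k^{-2}$. In particular, optimally tuned isotropic ridge regression, previously known to improve monotonically, has diminishing returns.

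**Index Terms:** Learning curves, Gaussian processes, Ridge regression, Random matrices

## 1. Introduction

For a correctly specified Bayesian learner, the average risk $\varepsilon(n)$ after $n$ examples never increases [1]. Practice assumes more. Model selection by learning curves discards candidates on the assumption that $\varepsilon$ is convex [2]. The power laws and exponentials fitted to measured curves [1] are even completely monotone, as is the solvable model of [3].

For Gaussian process (GP) regression, the best studied case, we know of no general proof of convexity and no counterexample. Existing work gives bounds, approximations and rates [4, 5, 6], proportional limits for ridge regression [7], and finite-sample monotonicity of optimally tuned isotropic ridge regression [8]. None of these fixes the sign of a second difference at finite $n$. Nor can one argue sample by sample, because variance reduction is not submodular [9], and at low signal-to-noise ratio it is only approximately so [10]. The closest positive result we know concerns noiseless column selection under determinantal, rather than independent, sampling [11].

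We prove three results.

1. **Elliptical designs.** The learning curve is always convex (Theorem 1).
2. **Arbitrary kernels.** If the prior variance is at most $\rho$ times the noise variance, the curve is log-convex for $\rho\le1$ and convex for $\rho\le3$. It can be non-convex for $\rho=60$ (Theorem 2). The constant $1$ is sharp (Proposition 1).
3. **Higher orders.** The threshold for alternation of the first $k$ differences lies between $1/(k(k+1))$ and $(3.68+o(1))/k^2$ (Theorem 3). Hence no noise level guarantees complete monotonicity.

The positive results are exact inequalities for the true curve. A random matrix limit is used only to show that they cannot be improved.

## 2. Assumptions and Setup

Let $f$ be a GP with known mean and covariance kernel $K$. We observe $y_i=f(z_i)+\xi_i$ for $i\le n$. The inputs $z_i$ are i.i.d., the noises $\xi_i$ are i.i.d. $\mathcal N(0,\sigma^2)$, and the process, inputs and noises are independent.

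Write $K(z,z')=\sigma^2\langle x(z),x(z')\rangle$ for a measurable feature map into a separable Hilbert space. Put $x_i=x(z_i)$, assume $0<\mathbb E|x|^2<\infty$, and set
$$
\Sigma=\mathbb E\,xx^\top,\qquad Q_n=\Big(I+\sum_{i\le n}x_ix_i^\top\Big)^{-1}.
$$
The posterior variance at a point with feature $x$ is $\sigma^2x^\top Q_nx$.

**Definition 1 (Learning curve).** The learning curve is
$$
\varepsilon(n)=\mathbb E\operatorname{tr}(\Sigma Q_n),\qquad n\ge0.
$$
Thus $\sigma^2\varepsilon(n)$ is the mean squared error of the posterior mean at a fresh input. Let $\Delta\varepsilon(n)=\varepsilon(n+1)-\varepsilon(n)$. The curve is

- *convex* if $\Delta^2\varepsilon\ge0$;
- *log-convex* if $\varepsilon(n+1)^2\le\varepsilon(n)\varepsilon(n+2)$ for all $n$, which implies convexity;
- *$k$-monotone* if $(-1)^j\Delta^j\varepsilon\ge0$ for all $j\le k$;
- *completely monotone* if it is $k$-monotone for every $k$.

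We use one of two assumptions at a time.

**Assumption 1 (Elliptical design).** Either $x$ is a centered Gaussian vector, possibly infinite-dimensional, or $x=RB\theta\in\mathbb R^d$. Here $B$ is a fixed $d\times d$ matrix, $\theta$ is uniform on the unit sphere, and $R\ge0$ is independent of $\theta$.

This covers linear regression with any Gaussian prior and any centered elliptical covariates. The prior and design covariances need not commute.

**Assumption 2 (Signal-to-noise ratio).** Almost surely $K(z,z)\le\rho\sigma^2$, that is, $|x|^2\le\rho$.

The posterior variance at $x_0$ is a continuous function of the Gram matrix of $x_0,\dots,x_n$, and is at most $\sigma^2|x_0|^2$. By dominated convergence, $\varepsilon(n)$ is the limit of the curves of finite-dimensional projections of $x$. We therefore prove our inequalities in finite dimension.

**Restarting.** Condition on $x_1,\dots,x_n$, and let $\varepsilon'$ be the learning curve of $x'=Q_n^{1/2}x$. Since
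$$
Q_{n+j}=Q_n^{1/2}\Big(I+\sum_{n<i\le n+j}x_i'x_i'^\top\Big)^{-1}Q_n^{1/2},
$$
we have
$$
\varepsilon(n+j)=\mathbb E\,\varepsilon'(j)\qquad(j\ge0).\tag{1}
$$
Both assumptions pass from $x$ to $x'$. The inequalities of Definition 1 survive averaging, by Cauchy–Schwarz in the case of log-convexity. So it suffices to prove them at $n=0$ for all models satisfying the relevant assumption.

**The second difference.** Define
$$
u=\frac{x_1}{\sqrt{1+|x_1|^2}},\qquad v=\frac{x_2}{\sqrt{1+|x_2|^2}},\qquad c=\langle u,v\rangle,\qquad s=\langle u,\Sigma u\rangle .
$$
The Woodbury identity gives
$$
Q_1=I-uu^\top,\qquad Q_2=I-\frac{uu^\top+vv^\top-c(uv^\top+vu^\top)}{1-c^2}.
$$
For bounded $x$, exchangeability of $u$ and $v$ then yields
$$
\tfrac12\Delta^2\varepsilon(0)=\mathbb E\Big[\frac{c}{1-c^2}\,\langle v,\Sigma u-su\rangle\Big].\tag{2}
$$
We write $\mathbb E_v$ for expectation over $v$ with $u$ fixed.

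## 3. Main Results

The first theorem places no restriction on the noise level.

**Theorem 1 (Elliptical designs).** *Under Assumption 1, the learning curve is convex.*

*Proof.* By dominated convergence we may take $R$ bounded and $B$ invertible. After rescaling $R$ and rotating, $BB^\top=\Sigma=\operatorname{diag}(\mu_1,\dots,\mu_d)$.

Now $|c|$ is bounded away from $1$, so we may expand $c/(1-c^2)=\sum_{j\ge1}c^{2j-1}$ in (2). It suffices to show, for each $j\ge1$ and each fixed $u$ with $|u|\le1$, that
$$
G:=\mathbb E_v\big[c^{2j-1}\langle v,\Sigma u-su\rangle\big]\ge0 .
$$
By continuity assume that all $u_i\ne0$, and put $\psi_i=\mathbb E_v[c^{2j-1}v_i]/u_i$. Then
$$
\begin{aligned}
G&=\sum_iu_i^2\psi_i\mu_i-\Big(\sum_iu_i^2\psi_i\Big)\Big(\sum_iu_i^2\mu_i\Big)\\
&=\frac12\sum_{i,l}u_i^2u_l^2(\psi_i-\psi_l)(\mu_i-\mu_l)+(1-|u|^2)\sum_iu_i^2\psi_i\mu_i .
\end{aligned}\tag{3}
$$
We show that the $\psi_i$ are nonnegative and ordered like the $\mu_i$. For $j=1$ and no noise, this is a known property of the spatial sign covariance matrix [12].

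Let $\omega=B\theta/|B\theta|$ and $\tau(\omega)=\omega^\top\Sigma^{-1}\omega$. The direction $\omega$ has density $(\det\Sigma)^{-1/2}\tau^{-d/2}$ with respect to the uniform law $d\omega$ on the sphere [13]. Also $|B\theta|^2=1/\tau$, so $v=\omega\,(R^2/(R^2+\tau))^{1/2}$. Therefore
$$
u_i\psi_i=\int\langle u,\omega\rangle^{2j-1}\omega_i\,\phi(\tau(\omega))\,d\omega,
\qquad
\phi(t)=\frac{t^{-d/2}}{\sqrt{\det\Sigma}}\,\mathbb E\Big(\frac{R^2}{R^2+t}\Big)^j.
$$
The function $\phi$ is smooth, positive and decreasing, and $\tau$ is invariant under sign changes of the coordinates. Odd powers are increasing, so averaging over the sign of $\omega_i$ gives $\psi_i\ge0$.

For $i\neq l$, the rotation field $\mathcal L=\omega_i\partial_l-\omega_l\partial_i$ preserves $d\omega$. It satisfies
$$
\mathcal L\langle u,\omega\rangle=\omega_iu_l-\omega_lu_i,\qquad
\mathcal L\tau=2\omega_i\omega_l(\mu_l^{-1}-\mu_i^{-1}).
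$$
Expanding $\int\mathcal L\big[\langle u,\omega\rangle^{2j}\phi(\tau)\big]d\omega=0$ and multiplying by $u_iu_l/2$ gives
$$
j\,u_i^2u_l^2(\psi_i-\psi_l)=(\mu_l^{-1}-\mu_i^{-1})\int(u_i\omega_i)(u_l\omega_l)\langle u,\omega\rangle^{2j}\,|\phi'(\tau)|\,d\omega .
$$
Put $a=|u_i\omega_i|$, $b=|u_l\omega_l|$, $y=\sum_{r\ne i,l}u_r\omega_r$ and $h(t)=t^{2j}$. Averaged over the signs of $\omega_i$ and $\omega_l$, the last integrand becomes
$$
\frac{ab\,|\phi'(\tau)|}4\big[h(y+a+b)+h(y-a-b)-h(y+a-b)-h(y-a+b)\big].
$$
This is nonnegative because $h$ is convex. Hence $(\psi_i-\psi_l)(\mu_i-\mu_l)\ge0$, and (3) gives $G\ge0$. ∎

Take $x=Ag/\sigma$ with $g$ standard Gaussian, and let $\sigma\to0$. Then $\sigma^2\varepsilon(n)\to\mathbb E\|(I-\Pi_n)A\|_F^2$, where $\Pi_n$ projects onto the span of $Ag_1,\dots,Ag_n$. So for every matrix $A$, the mean squared error of the Gaussian randomized range finder is convex in the sketch size.

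Without ellipticity, the noise level matters.

**Theorem 2 (Arbitrary kernels).** *Under Assumption 2, the following hold.*

*(a) If $\rho\le1$, the learning curve is log-convex.*

*(b) If $\rho\le3$, it is convex.*

*(c) For $\rho=60$, there is a stationary kernel on a finite abelian group, with uniform inputs, for which $\Delta^2\varepsilon(0)<0$.*

*Proof.* Put
$$
M=\mathbb E\,uu^\top,\qquad T=\operatorname{tr}(\Sigma M^2),\qquad m=\langle u,Mu\rangle,\qquad q=|u|^2,\qquad w=1+|x_1|^2=\frac1{1-q}.
$$
Define $q_v$ and $w_v$ in the same way from $v$. Then $m=\mathbb E_vc^2$ and $s=\mathbb E_v[w_vc^2]$. Decompose $\Sigma u=(s/q)u+r$ with $r\perp u$. When $u=0$, all the terms below that involve $u$ are read as zero.

*Step 1: two bounds by $T$.* By Cauchy–Schwarz,
$$
\mathbb E\,\frac{wm^2}q\le\mathbb E\,w|Mu|^2=\mathbb E|Mx_1|^2=T.\tag{4}
$$
Since $\Sigma\preceq(1+\rho)M$, and $\operatorname{tr}(N^2)\le\|N\|_F^2$ for any real square matrix $N$,
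$$
\mathbb E\Big[\frac{s^2}q+|r|^2\Big]=\mathbb E|\Sigma u|^2
=\operatorname{tr}(\Sigma^{1/2}M\Sigma^{1/2}\Sigma)
\le(1+\rho)\operatorname{tr}\big((\Sigma^{1/2}M)^2\big)\le(1+\rho)T.\tag{5}
$$

*Step 2: the nonlinear part of (2).* Split $c/(1-c^2)=c+c^3/(1-c^2)$. Then
$$
\tfrac12\Delta^2\varepsilon(0)=T-\mathbb E[ms]+\mathbb E X,\tag{6}
$$
where
$$
X=\gamma s\,\frac{1-q}q+\mathbb E_v\frac{c^3\langle v,r\rangle}{1-c^2},\qquad
\gamma=\mathbb E_v\frac{c^4}{1-c^2}.
$$
Bessel's inequality, together with $1/q\ge q_v$ and $q_v/w_v=q_v(1-q_v)\le\frac14$, gives
$$
\langle v,r\rangle^2\le|r|^2\Big(q_v-\frac{c^2}q\Big)\le|r|^2q_v(1-c^2)\le\tfrac14|r|^2w_v(1-c^2).
$$
By Cauchy–Schwarz,
$$
\Big(\mathbb E_v\frac{c^3\langle v,r\rangle}{1-c^2}\Big)^2
\le\gamma\,\mathbb E_v\frac{c^2\langle v,r\rangle^2}{1-c^2}\le\tfrac14\gamma s|r|^2 .
$$
As $(1-q)/q=|x_1|^{-2}\ge1/\rho$, we obtain
$$
X\ge\frac{\gamma s}\rho-\frac{|r|\sqrt{\gamma s}}2\ge-\frac\rho{16}|r|^2.\tag{7}
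$$

*Step 3: parts (a) and (b).* By the arithmetic–geometric mean inequality,
$$
ms\le\frac{wm^2}{4q}+q^2(1-q)\,\frac{s^2}q .
$$
Let $b_\rho$ be the larger of $\rho/16$ and the maximum of $q^2(1-q)$ over $0\le q\le\rho/(1+\rho)$. Combining the last display with (4)–(7),
$$
\tfrac12\Delta^2\varepsilon(0)\ge\Big(\frac34-(1+\rho)b_\rho\Big)T.\tag{8}
$$
For $\rho=3$ we have $b_\rho=\max\{3/16,4/27\}=3/16$. The right side of (8) is zero, which proves (b).

For $\rho=1$ we have $b_\rho=1/8$, so $\Delta^2\varepsilon(0)\ge T$. Moreover $\varepsilon(0)=\operatorname{tr}\Sigma$ and $\Delta\varepsilon(0)=-\operatorname{tr}(\Sigma M)$. Hence, by Cauchy–Schwarz,
$$
\varepsilon(0)\varepsilon(2)-\varepsilon(1)^2=\varepsilon(0)\Delta^2\varepsilon(0)-(\Delta\varepsilon(0))^2
\ge\operatorname{tr}\Sigma\,\operatorname{tr}(\Sigma M^2)-\big(\operatorname{tr}\Sigma M\big)^2\ge0 .
$$
This proves (a).

*Step 4: part (c).* On $\mathbb Z_{900}\times\{\pm1\}$, take $\sigma=1$ and
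$$
K\big((i,\eta),(i',\eta')\big)=59.5\cdot\mathbf 1\{i=i'\}+\tfrac12\eta\eta' .
$$
The features are $x=\sqrt{59.5}\,e_i+\eta e_*/\sqrt2$, with all the $e$'s orthonormal. Thus $\langle x,\Sigma x'\rangle=\alpha\mathbf 1\{i=i'\}+\eta\eta'/4$, where $\alpha=59.5^2/900$. By (2), $\Delta^2\varepsilon(0)=\frac2{61}\mathbb EY$ with
$$
Y=\frac{K\big(61\langle x,\Sigma x'\rangle-K(\alpha+\frac14)\big)}{61^2-K^2}.
$$

| Event | Probability | $K$ | $Y$ |
|---|---|---|---|
| $i\ne i'$ | $899/900$ | $\pm1/2$ | $<0.00177$ |
| $i=i'$, $\eta=\eta'$ | $1/1800$ | $60$ | $<2.08$ |
| $i=i'$, $\eta\ne\eta'$ | $1/1800$ | $59$ | $<-5.44$ |

So $\mathbb EY<0.00177-3.36/1800<0$. ∎

In this example, a large group effect hides a small effect shared by all groups. Two observations in the same group with opposite signs cancel the former and reveal the latter.

With less noise, the failure can be arbitrarily severe. In $\mathbb R^2$, let $\sigma x=e_2$ with probability $p$, and otherwise let $\sigma x=t(e_1\pm te_2)$ with a fair sign. As $\sigma\to0$ and then $t\to0$, the risks $\sigma^2\varepsilon(n)$ at $n=0,1,2$ tend to $p$, $p(1-p)$ and $p(1-p)^2/2$. The second example is then worth $(1-p^2)/(2p)$ times as much as the first.

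## 4. Special Case of Isotropic Covariance

For spherical designs, Theorem 1 also applies to a fixed target.

**Corollary 1.** *Let $z\in\mathbb R^d$ be rotation invariant with $\mathbb Ezz^\top=I$. Let $y=\langle\beta,z\rangle+\xi$, with independent centered noise of variance $\sigma^2>0$. Fix $\beta_0\ne\beta$, and let $\hat\beta_\lambda$ minimize*
$$
\sum_{i\le n}(y_i-\langle b,z_i\rangle)^2+\lambda|b-\beta_0|^2
$$
*over $b$. Then $n\mapsto\min_{\lambda>0}\mathbb E|\hat\beta_\lambda-\beta|^2$ is convex.*

*Proof.* We use the calculation of [8]. Let $a_1,\dots,a_d$ be the eigenvalues of $\sum_iz_iz_i^\top$, and let $S=|\beta-\beta_0|^2$. By rotation invariance,
$$
\mathbb E|\hat\beta_\lambda-\beta|^2=\mathbb E\sum_{l=1}^d\frac{\lambda^2S/d+\sigma^2a_l}{(a_l+\lambda)^2}.
$$
Every summand is minimized at $\lambda_*=d\sigma^2/S$, where it equals $\sigma^2/(a_l+\lambda_*)$. The minimum is therefore $\sigma^2\varepsilon(n)$ for $x=z/\sqrt{\lambda_*}$, and Theorem 1 applies. ∎

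**The proportional limit.** Let $x=\sqrt{\rho/d}\,z$, with $z$ either uniform on $\{\pm1\}^d$ or standard Gaussian. The first design satisfies Assumption 2 and the second satisfies Assumption 1. Call the learning curve $\varepsilon_d$.

As $d\to\infty$ with $n/d\to t>0$, the Marchenko–Pastur theorem [14] gives $\varepsilon_d(n)\to e(t)$, the positive root of
$$
e^2+(1-\rho+\rho t)e-\rho=0.\tag{9}
$$
This root is the fixed point $\delta$ of [15, Corollary 1], with aspect ratio $1/t$ and penalty $1/(\rho t)$. Also $\varepsilon_d(0)=e(0)=\rho$.

**Sharpness.** Let $P_j$ denote the $j$-th Legendre polynomial.

**Proposition 1.** *For either design, the following hold for all sufficiently large $d$.*

*(a) If $\rho>1$, then $\varepsilon_d$ is not log-convex.*

*(b) If $k\ge3$ and $P_{k-1}'\big(\frac{1-\rho}{1+\rho}\big)<0$, then $\varepsilon_d$ is not $k$-monotone.*

*Proof.* Let $h=\lfloor td\rfloor$. Log-convexity for infinitely many $d$ would give $\varepsilon_d(h)^2\le\varepsilon_d(0)\varepsilon_d(2h)$, and hence $e(t)^2\le e(0)e(2t)$ for all $t>0$. But (9) gives
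$$
\log e(t)=\tfrac12\log\rho-\operatorname{arsinh}\frac{1-\rho+\rho t}{2\sqrt\rho},
$$
which is strictly concave on $[0,1-1/\rho]$. This proves (a).

A $k$-th difference with step $h$ is a sum of $k$-th differences with step $1$. So $k$-monotonicity for infinitely many $d$ would give $(-1)^ke^{(k)}(0)\ge0$, on letting $d\to\infty$ and then $t\to0$.

Put $\chi=(1-\rho)/(1+\rho)$ and $y=\rho t/(1+\rho)$. By (9), $e$ equals $\frac{1+\rho}2\sqrt{1+2\chi y+y^2}$ plus an affine function of $y$. The Legendre generating function gives
$$
\frac{d^2}{dy^2}\sqrt{1+2\chi y+y^2}=\frac{1-\chi^2}{(1+2\chi y+y^2)^{3/2}}=(1-\chi^2)\sum_{j\ge0}P_{j+1}'(\chi)(-y)^j .
$$
Hence $(-1)^ke^{(k)}(0)$ has the sign of $P'_{k-1}(\chi)$, which proves (b). ∎

Part (a) shows that the threshold in Theorem 2(a) is exact. Since $P_2'(\chi)=3\chi$, the Gaussian design with $\rho>1$ also shows that Theorem 1 cannot be strengthened to log-convexity or to $3$-monotonicity.

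**Practical use.** Under Theorem 1 or Theorem 2(b), linear extrapolation from two exact values of the curve gives a lower bound on all later values. This is the premise of the discarding rule in [2]. If each example costs $\kappa>0$, the total $\varepsilon(n)+\kappa n$ is minimized by stopping as soon as the next gain is at most $\kappa$.

For $\rho\le1$ and $n_1<n_2<n_3$, Theorem 2(a) gives the stronger bound
$$
\varepsilon(n_3)\ge\varepsilon(n_2)\Big(\frac{\varepsilon(n_2)}{\varepsilon(n_1)}\Big)^{(n_3-n_2)/(n_2-n_1)}.
$$

## 5. Extension to Higher Orders

Let $\rho_k$ be the supremum of all $\rho$ for which Assumption 2 implies $k$-monotonicity. Then $\rho_1=\infty$, and Theorem 2 gives $3\le\rho_2\le60$.

**Theorem 3 (Order of monotonicity).** *For $k\ge3$, let $\chi_k$ be the largest zero of $P'_{k-1}$. Then*
$$
\frac1{k(k+1)}\le\rho_k\le\frac{1-\chi_k}{1+\chi_k}=\frac{j_{1,1}^2/4+o(1)}{k^2},
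$$
*where $j_{1,1}=3.8317\ldots$ is the first positive zero of the Bessel function $J_1$.*

The lower bound rests on a dimension-free trace inequality. Its proof combines the factorization of graph sums into contractions, as in [16], with complex interpolation of traces, as in [17].

**Lemma 1.** *Let $x_1,\dots,x_p$ be i.i.d. with $|x|^2\le\rho$. If the word $i_1,\dots,i_L$ uses each of the letters $1,\dots,p$, then*
$$
\big|\mathbb E\operatorname{tr}\big(x_{i_L}x_{i_L}^\top\cdots x_{i_1}x_{i_1}^\top\big)\big|\le\rho^{L-p}\operatorname{tr}\Sigma^p .
$$

*Proof.* Rescale so that $\rho=1$, and restrict to the range of $\Sigma$, so that $\Sigma$ is invertible. The case $p=1$ is immediate, so let $p\ge2$.

Give each position $l$ an input slot and an output slot, carrying complex exponents $\zeta_l^-$ and $\zeta_l^+$. Define
$$
W_l=\Sigma^{\zeta_l^+}x_{i_l}x_{i_l}^\top\Sigma^{\zeta_l^-},\qquad
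F(\zeta)=\mathbb E\operatorname{tr}(W_L\cdots W_1),\qquad
N(\nu)=\sup_{\operatorname{Re}\zeta=\nu}|F(\zeta)|.
$$
The function $F$ is a finite linear combination of exponentials of linear forms with real coefficients. By the three-lines theorem, $N$ is log-convex on $\mathbb R^{2L}$. It therefore suffices to find $\nu^1,\dots,\nu^p$ with sum zero and $N(\nu^a)\le\operatorname{tr}\Sigma^p$ for every $a$.

*Choice of exponents.* For each letter $a$, start at one of its occurrences and go once around the cyclic word in increasing order. For each letter $b\neq a$, say that $a$ *marks* the input slot of the first occurrence of $b$ and the output slot of its last occurrence. Let $n_h$ be the number of letters that mark slot $h$. Then $0\le n_h\le p-1$, and the $n_h$ sum to $2(p-1)$ over the slots of any one letter. Set
$$
\nu^a_h=\begin{cases}n_h/2&\text{if $h$ belongs to an occurrence of $a$},\\-1/2&\text{if $a$ marks $h$},\\0&\text{otherwise}.\end{cases}
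$$
By construction, $\sum_a\nu^a=0$.

*Bound at $\nu^a$.* Let $\operatorname{Re}\zeta=\nu^a$ and condition on $x_a$. The starting factor has rank one. So the trace is obtained by applying the remaining factors in order to the vector $\Sigma^{\zeta^+}x_a$, and pairing the result with $\Sigma^{\zeta^-}x_a$.

Call $b\neq a$ *open* between its first and last occurrences. Regard the current vector as a vector-valued $L^2$ function of the open variables, and integrate out each variable at its last occurrence. Imaginary powers of $\Sigma$ are unitary. Up to such unitaries, an occurrence of $b\neq a$ acts in one of four ways.

- A first occurrence that is not the last maps $g$ to the function $x_b\mapsto x_bx_b^\top\Sigma^{-1/2}g$. This is a contraction, since $|x_b|\le1$ and $\mathbb E_{x_b}|x_b^\top\Sigma^{-1/2}g|^2=|g|^2$.
- An intermediate occurrence multiplies by the contraction $x_bx_b^\top$.
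- A last occurrence that is not the first maps $g$ to $\mathbb E_{x_b}[\Sigma^{-1/2}x_bx_b^\top g(x_b)]$. This is the adjoint of the first map.
- A sole occurrence multiplies by $\mathbb E[\Sigma^{-1/2}x_bx_b^\top\Sigma^{-1/2}]=I$.

All four are contractions, so only the slots $h$ of the letter $a$ contribute:
$$
|F(\zeta)|\le\mathbb E\prod_h|\Sigma^{n_h/2}x_a|
\le\mathbb E\prod_h\langle x_a,\Sigma^{p-1}x_a\rangle^{\frac{n_h}{2(p-1)}}
=\operatorname{tr}\Sigma^p .
$$
The second inequality is Hölder's inequality in the eigenbasis of $\Sigma$, together with $|x_a|\le1$. ∎

*Proof of Theorem 3.* Suppose $k\rho<1$. With $x_0$ an independent test point,
$$
(-1)^k\Delta^k\varepsilon(0)=\sum_{S\subseteq\{1,\dots,k\}}(-1)^{|S|}\,\mathbb E\,x_0^\top\Big(I+\sum_{i\in S}x_ix_i^\top\Big)^{-1}x_0 .
$$
Expand each inverse in its Neumann series, which converges uniformly. Inclusion–exclusion removes every word that omits a letter, leaving
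$$
\sum_{L\ge k}(-1)^{L-k}\sum_{i_1,\dots,i_L}\mathbb E\operatorname{tr}\big(x_0x_0^\top x_{i_L}x_{i_L}^\top\cdots x_{i_1}x_{i_1}^\top\big).
$$
The inner sum runs over the $k!\,S(L,k)$ words that use all $k$ letters, where $S(L,k)$ is a Stirling number of the second kind.

For $L=k$, each expectation equals $\operatorname{tr}\Sigma^{k+1}$. For $L>k$, Lemma 1 bounds its absolute value by $\rho^{L-k}\operatorname{tr}\Sigma^{k+1}$. Since $\sum_{L\ge k}S(L,k)\rho^{L-k}=\prod_{j\le k}(1-j\rho)^{-1}$, we get, for every $k\geq1$ with $k\rho<1$,
$$
(-1)^k\Delta^k\varepsilon(0)\ge k!\operatorname{tr}(\Sigma^{k+1})\Big(2-\prod_{j=1}^k\frac1{1-j\rho}\Big).\tag{10}
$$
Now $\prod_{j\le k}(1-j\rho)\ge1-\rho k(k+1)/2$. So if $\rho\le1/(k(k+1))$, the right side of (10) is nonnegative, at order $k$ and at all lower orders. With (1), this proves the lower bound.

The zeros of $P'_{k-1}$ are simple and its leading coefficient is positive, so it is negative just below $\chi_k$. Proposition 1(b) then gives the upper bound. Finally, $P'_{k-1}$ is a multiple of the Jacobi polynomial $P_{k-2}^{(1,1)}$, so $k\arccos\chi_k\to j_{1,1}$ by [18, Theorem 8.1.2]. ∎

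For standard kernels on compact domains, any failure of these properties is confined to an initial part of the curve, whatever the noise level.

**Corollary 2.** *Let $K$ be continuous on a compact metric space, with any input distribution and any $\sigma>0$. For each $k\geq2$, we have $(-1)^k\Delta^k\varepsilon(n)>0$ for all large $n$. The curve is also log-convex for all large $n$.*

*Proof.* Assumption 2 holds for some $\rho$. Put $\eta=(8k(k+1))^{-1/2}$ and $J=\lceil\eta^{-2}\rceil$. Partition the input space into finitely many cells of feature diameter at most $\eta$, and discard the null cells. Except with probability $e^{-\Omega(n)}$, every cell contains at least $J$ of the $n$ inputs.

On this event, let $\bar x$ be the average of $J$ sampled features from the cell of $x$. Since $Q_n^{-1}\succeq I+J\bar x\bar x^\top$,
$$
|Q_n^{1/2}x|\le|x-\bar x|+J^{-1/2}\le2\eta .
$$
Thus the restarted model in (1) has signal-to-noise ratio at most $1/(2k(k+1))$. Writing $\Sigma'$ for its second moment, (10) gives
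$$
(-1)^k\Delta^k\varepsilon'(0)\ge\tfrac23k!\operatorname{tr}\Sigma'^{\,k+1}\ge\tfrac23\Big(\frac{\|\Sigma\|}{1+n\rho}\Big)^{k+1},
$$
where we used $Q_n\succeq I/(1+n\rho)$. Off the event, $|\Delta^k\varepsilon'(0)|\le2^k\rho$. The polynomial term dominates the exponential one, which proves the first claim.

For log-convexity, take $k=2$. Since $M'\preceq\Sigma'$, we have
$$
\frac{(\Delta\varepsilon'(0))^2}{\varepsilon'(0)}\le\frac{(\operatorname{tr}\Sigma'^2)^2}{\operatorname{tr}\Sigma'}\le\operatorname{tr}\Sigma'^3 .
$$
Hence $\Delta^2\varepsilon'(0)-(\Delta\varepsilon'(0))^2/\varepsilon'(0)$ is at least $\frac13\operatorname{tr}\Sigma'^3$ on the event, and at least $-5\rho$ off it. Its mean is positive for large $n$. Jensen's inequality for $(a,b)\mapsto a^2/b$ then gives $\varepsilon(n)\Delta^2\varepsilon(n)>(\Delta\varepsilon(n))^2$. ∎

## 6. Conclusion and Outlook

Correct specification makes a GP learning curve decrease, but it does not make it convex. Convexity holds for all elliptical designs, and for all kernels at signal-to-noise ratio at most three. Log-convexity is guaranteed exactly up to ratio one, and $k$-monotonicity up to a ratio of order $k^{-2}$.

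We have not determined the exact convexity threshold $\rho_2$, which lies in $[3,60]$. It also remains open whether the isotropic upper bound in Theorem 3 is attained for $k\ge3$, as the isotropic bound is for log-convexity.
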